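# Near-Optimal Regret per Player in Cooperative Bandit Optimization with Bivariate Concave Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ players that repeatedly choose actions from compact convex sets, observe their own noisy rewards, and want to maximize the total reward. Must a large team learn more slowly than a single player? We study this question when each reward is an unknown concave Lipschitz function of at most two known linear statistics of the action profile. An example is a player's own action together with a weighted sum of its neighbors' actions.

If rewards are shared after every turn, our algorithm has expected regret $O(\sqrt T\log^2T)$ per player over $T$ turns, even for adversarial reward sequences. The constant depends neither on $N$ nor on the dimension of the actions. For fixed reward functions, it suffices to talk to neighbors on a Markov communication graph. If interacting players are at most $r$ hops apart and the waiting time of a link is $\tau$, the regret per player is $\tilde O(\sqrt{\tau rT})$, with only a $\sqrt{\log N}$ dependence on the team size and none on the diameter. The order $\sqrt T$ is optimal. The algorithm uses shared randomness, and we do not restrict computation or link bandwidth.

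## 1 Introduction

A single player that tunes one number can learn to maximize an unknown concave reward with regret $\tilde O(\sqrt T)$, using only the rewards it receives [2, 3]. In a network, many players experiment at once and disturb each other's measurements. A contribution to a public good benefits the contributor's neighbors, and a routing decision delays everyone who shares the road. The players may agree to maximize their total reward, but they must still learn how.

Bistritz and Bambos [1] formulated this problem as cooperative multi-player bandit optimization. For a concave total reward, they proved that exchanging reward values over a random time-varying graph leads the team to an optimal action profile. They left convergence time and regret open. Since their motivation is large networks, a useful answer has to control the dependence on the number of players as well as on time.

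The standard methods control only one of the two. Treating the team as one player gives regret $\tilde O(d^{3/2}\sqrt T)$ per player [4], where $d$ is the total dimension of the actions. With one scalar action per player, this bound is vacuous for the first $N^3$ turns. Discretizing each local reward removes the dependence on $N$, but it discards concavity and yields $T^{3/4}$ for rewards of two variables.

The difficulty is that all players share one experiment. To attain $\sqrt T$, exploration must adapt to the shape of the reward, with long steps in flat directions and short steps across sharp ridges. A single random action profile has to achieve this for many overlapping rewards.

In this paper, we show that one simple experiment suffices when every reward is a concave Lipschitz function of at most two known linear statistics. The team maintains a distribution over action profiles. It plays either the mean, or the point a quarter of the way from the mean to a random sample. This rule commutes with linear maps, so each reward sees the same experiment in its own plane. Our main technical result is that this experiment supports an estimator of polylogarithmic variance for *every* distribution in the plane.

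The resulting regret per player is $O(\sqrt T\log^2T)$ when rewards are shared after every turn. For fixed reward functions and short-range interactions, the same rate holds on the Markov graphs of [1], up to logarithms and the waiting time of a link. Our rewards are more structured than those of [1], and our players need more computation and bandwidth. The rewards may, however, be noisy and nonsmooth.

### 1.1 Previous Work

The algorithm of [1] estimates gradients from one sample, following [5]. Tang, Ren and Li [6] gave finite-time bounds for a method of this type, and also discussed how knowledge of local dependence helps. For smooth costs with a convex average and noisy feedback, they need on the order of $d^2/\varepsilon^4$ iterations, times an average communication delay. This improves to $d^2/\varepsilon^3$ if the optimum is known to be interior. Network utility maximization with unknown utilities and queueing delays was studied in [7], with regret $\tilde O(T^{3/4})$.

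For a single player, $\mathrm{poly}(d)\sqrt T$ regret was obtained in [8] for a fixed function and in [3] for adversarial sequences. For adversarial sequences the minimax rate lies between $d^{4/3}\sqrt T$ [9] and $d^{3/2}\sqrt T$ [4], up to logarithms. These algorithms see only the total reward. Proposition 1 shows that no such algorithm can match our guarantee.

The closest technique is the kernel method of Bubeck, Eldan and Lee [3]. We take from it the use of optimistic biased estimates. Moving a sample toward the mean also comes from their one-dimensional algorithm. In higher dimensions they use a different kernel, together with restarts and approximate log-concavity. Our planar marginals are shaped by the other rewards and need not be close to log-concave, so we construct a new, signed kernel.

Separately observed rewards are well understood for finite action sets, under the names semi-bandits, multi-agent bandits and network interference [10–13]. Our regularizer, a sum of marginal entropies, comes from [10, 11]. Running such a method on a grid of width $\delta$ costs $\tilde O(\delta T+\sqrt T/\delta)$ per bivariate reward, which is the $T^{3/4}$ rate mentioned above. Decomposable convex functions can also be minimized with a nearly linear number of exact subgradient queries [14]. In that model there is no noise or regret, and different terms may be queried at unrelated points.

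| Regret per player | Larger power of $T$ | $\sqrt T$ up to logarithms |
|---|---|---|
| Polynomial in $N$ | Gradient estimates of the sum [5, 6] | Convex bandits on the sum [3, 4, 8] |
| At most logarithmic in $N$ | Semi-bandits [11] on a grid | **This paper** |

Table 1: Approaches to noisy concave rewards of two known statistics

## 2 Problem Formulation

The game lasts for a known number $T\ge3$ of turns. We write $\langle p,g\rangle=\sum_zp(z)g(z)$. The letter $C$ denotes a universal constant whose value may change between lines. Distances and Lipschitz constants in the plane refer to $\|\cdot\|_\infty$.

**Definition 1.** Each player $n\in\{1,\dots,N\}$ has a compact convex action set $\mathcal A_n\subset\mathbb R^{d_n}$, and $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_N$. The team's reward is a sum of $M$ terms, each observed by one designated player. Term $m$ consists of:

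- A known affine map $s_m:\mathcal A\to[0,1]^2$, which gives its two *statistics*.
- Unknown concave 1-Lipschitz functions $f_{m,t}:s_m(\mathcal A)\to[0,1]$, for $t=1,\dots,T$, chosen before the game starts.

When the profile $\boldsymbol X(t)$ is played, the observer of term $m$ receives $U_m(t)\in[0,1]$. Conditionally on the history and on the players' random draws at turn $t$, its mean is $f_{m,t}(s_m(\boldsymbol X(t)))$.

The main case is $M=N$, with one reward per player. A statistic may involve any number of players, and the noise may be arbitrarily correlated across terms. If the range of the rewards and their Lipschitz constants are at most $L$ instead of 1, our upper bounds are multiplied by $L$. We call the game *static* if $f_{m,t}=f_m$ for all $t$.

The team wants to minimize its expected regret

$$
R(T)=\max_{\boldsymbol x\in\mathcal A}\ \mathbb E\sum_{t=1}^T\sum_{m=1}^M\big[f_{m,t}(s_m(\boldsymbol x))-f_{m,t}(s_m(\boldsymbol X(t)))\big].\tag{1}
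$$

For $M=N$, the regret per player is $R(T)/M$. Communication follows the graph model of [1], with two parameters made explicit.

**Definition 2.** The undirected communication graph $G(t)$ is an ergodic Markov chain, independent of the noise and of the players' randomness. Let $\bar G$ be the union of its states.

- The *waiting time* $\tau\ge1$ is an integer such that, from any state, each edge of $\bar G$ appears within the next $\tau$ turns with probability at least $1/2$.
- The *scope* of term $m$ consists of its observer and all players whose actions enter $s_m$. The *range* $r\ge1$ bounds the distance in $\bar G$ between any two players in one scope.

Ergodicity guarantees a finite $\tau$. A fixed graph has $\tau=1$. If each link is up with probability $q$ independently over turns, then $\tau=\lceil1/q\rceil$ works for every $N$.

Messages travel one hop per turn and may have any length. The players know the action sets, the maps $s_m$, the observers, $\bar G$ and $\tau$. They share a source of fresh random numbers.

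**Example 1. Network games and public goods.** Player $n$ chooses a scalar $x_n$. Its reward is an unknown jointly concave Lipschitz function of $x_n$ and $\sum_{j\ne n}g_{jn}x_j$, where the weights are known and the statistics are rescaled to $[0,1]$. This includes the public goods reward $v_n(x_n+\sum_{j\ne n}g_{jn}x_j)-c_nx_n$ of [1, 15], with unknown $v_n$ and $c_n$.

**Example 2. Congestion.** Players split traffic among routes, so the load $l_e(\boldsymbol x)$ of each resource $e$ is linear in the profile. The total delay on a resource is an unknown convex Lipschitz function of its load. If this delay is measured at the resource, there is one term per resource, regardless of the number of players and routes.

**Example 3. Pairwise coordination.** Each edge $\{n,j\}$ of an interaction graph produces an observed reward $f_{nj}(x_n,x_j)$ that is concave and Lipschitz in two scalar actions. Nonsmooth couplings such as $-|x_n-ax_j-b|$, with unknown bounded $a$ and $b$, are allowed.

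## 3 Multi-player Learning Algorithm

Algorithm 1 alternates between playing, communicating and learning. We first describe it for one group of players that handles all the terms. In a large network, each cluster of players runs it on its own terms.

### 3.1 Playing a Perturbed Profile

Let $k=\lceil\frac12\log_2T\rceil$ and $\delta=2^{-k}$, so $\frac1{2\sqrt T}\le\delta\le\frac1{\sqrt T}$. Partition $[0,1]^2$ into $\delta^{-2}$ squares of side $\delta$. Form $\mathcal Q_m$ by choosing one point of $s_m(\mathcal A)$ from every square that meets this set. Let $q_m(\boldsymbol x)\in\mathcal Q_m$ be the point chosen in the square of $s_m(\boldsymbol x)$. Fix a finite set $\mathcal X\subset\mathcal A$ with one profile for every attainable value of $(q_1,\dots,q_M)$.

The players hold a common distribution $\pi$ on $\mathcal X$, with mean $\boldsymbol\mu$. They draw a shared sample $\boldsymbol Y(t)\sim\pi$ and an independent fair bit $\xi(t)\in\{0,1\}$. Each player then plays its own coordinates of

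$$
\boldsymbol X(t)=\boldsymbol\mu+\frac{\xi(t)}4\big(\boldsymbol Y(t)-\boldsymbol\mu\big).\tag{2}
$$

This profile is feasible because $\mathcal A$ is convex.

### 3.2 Communication

Time is divided into batches of $B$ turns, and $\pi$ is fixed within a batch. The rewards of one batch are relayed while the next batch is played. Odd and even batches therefore use separate tables of scores, as in [16].

To avoid waiting for messages to cross the whole network, we partition the players into clusters of small diameter (Lemma 5). A cluster uses only the terms whose scopes it contains. The remaining terms are ignored in learning, but they still count in the regret.

### 3.3 Learning the Next Distribution

Let $p_m$ be the law of $q_m(\boldsymbol Y)$ for $\boldsymbol Y\sim\pi$. A score table $S$ consists of functions $S_m:\mathcal Q_m\to\mathbb R$. Using a common tie-breaking rule, the players choose a maximizer in

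$$
\Phi(S)=\max_\pi\sum_m\Big[\langle p_m,S_m\rangle+\frac1\eta\operatorname{Ent}(p_m)\Big],\tag{3}
$$

where $\operatorname{Ent}$ is Shannon entropy. At a maximizer, every $p_m$ has full support (Lemma 3).

Let $\Omega_m(t)=q_m(\boldsymbol Y(t))$ if $\xi(t)=1$, and let $\Omega_m(t)$ be a special symbol $\circ$ otherwise. Lemma 1 constructs a bonus $c_m$ and signed weights $\varphi_m$ from $p_m$ and $\delta$ alone. One observed reward then yields an estimate at every $z\in\mathcal Q_m$:

$$
\hat U_{m,t}(z)=c_m(z)+\varphi_m\big(z,\Omega_m(t)\big)U_m(t).\tag{4}
$$

**Algorithm 1: Cooperative Learning from Planar Marginals**

**Initialization:** Fix the clusters and the batch length $B$. Set $\eta=\min\{\frac{\delta}{21k},\frac1{4000B}\}$ and $S^0=S^1=0$.

**For each batch $j\ge1$, each player runs the following for its cluster:**

1. **Playing a perturbed profile:**
   (a) Compute a maximizer $\pi$ of (3) for $S^{j\bmod2}$.
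   (b) In each turn, play according to (2) and record the observed rewards.
2. **Communication:** In each turn, send all known rewards of batch $j-1$ to all current neighbors, with their term and turn indices. Rewards of other clusters are relayed too.
3. **Learning the next distribution:** At the end of the batch, compute (4) for every turn of batch $j-1$, using the distribution of that batch. Add these estimates to $S^{(j-1)\bmod2}$.

A player that lacks a required reward in Step 3, or whose cluster has no terms, plays an arbitrary fixed action from then on.

## 4 Regret Analysis

Our main result follows. This section explains the argument, and the appendix contains the complete proofs.

**Theorem 1 (Main Theorem).** *Let the players run Algorithm 1 in a game that satisfies Definition 1.*

*(i) If the communication graph is always complete, then with one cluster and $B=1$,*

$$
\frac{R(T)}M\le C\sqrt T\log^2T.
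$$

*This holds for arbitrary sequences $f_{m,t}$, and also if $\mathcal A$ is any known compact convex set of profiles.*

*(ii) Suppose the game is static and the graph satisfies Definition 2. Then, with the clusters and batch length of Section 10,*

$$
\frac{R(T)}M\le C\sqrt T\Big(\log^2T+\sqrt{\tau r\log T\,\log(MNT)}\Big).
$$

In a static game, concavity turns regret into convergence time. Under (ii), the time average of the played profiles has expected optimality gap at most $\varepsilon$ per term for a horizon $T=\tilde O(\tau r/\varepsilon^2)$. This can be far shorter than the time a message needs to cross the network.

The order $\sqrt T$ cannot be improved, and it is essential to keep the rewards separate. Both facts follow from a standard two-point argument (cf. [17]).

**Proposition 1.** *Let $M=N$ and allow unrestricted communication.*

*(i) Every algorithm has $R(T)/N\ge\sqrt T/16$ on some static game satisfying Definition 1.*

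*(ii) Every algorithm that uses only the totals $\sum_mU_m(t)$ has $R(T)/N\ge\min\{T,N\sqrt T\}/28$ on some such game with correlated noise.*

The core of Theorem 1 is geometric. Fix a term and place the mean of its marginal at the origin. We want an upper estimate of $f(z)$, but the point $z/4$ may almost never be played. We therefore use two other sample points. The first, $z'$, has a direction close to that of $z$. The second, $z''$, is chosen so that $z'$ lies in the cone spanned by $z$ and $z''$. Concavity then gives

$$
f(z)\le\alpha f(z'/4)-\gamma f(z''/4)+(1-\alpha+\gamma)f(0),
$$

with $\alpha\ge2$ and $0\le\gamma\le1/2$. Lemma 1 partitions any planar distribution into $O(\log^3T)$ cells, each of which can take its points $z'$ from the next cell. Each cell contributes a constant to the variance. Moreover, almost all sample points receive more positive than negative weight. This makes the average estimate essentially no larger than the expected reward of (2), so the estimates already account for the cost of exploring.

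Next we must combine $M$ estimates that may be strongly correlated. The marginal entropies in (3) bound the growth of $\Phi$ by a sum with one summand per term (Lemma 3). No covariance between terms appears, which yields part (i).

For part (ii), batches must last about $\sqrt T$ turns. A direct analysis would multiply the regret by $\sqrt B$. We avoid this by subtracting, in the analysis only, a supporting affine function of each reward at the team optimum. The affine parts telescope, and the remainders are controlled by the regret itself. Batching then adds only $O(B\log T)$ per term (Lemma 4). Finally, ignoring a fraction $\beta$ of the terms permits clusters of diameter $O(r\log(2M)/\beta)$, and we balance the two costs.

## 5 Conclusions

For concave Lipschitz rewards of two known statistics, a team of any size can learn at the rate of a single player, up to logarithms, if its rewards are shared after every turn. In a static game, communication with neighbors suffices. The additional cost then depends on the range of the interactions and the waiting time of the links, and only logarithmically on the size of the network.

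The theorem does not cover the full model of [1]. The proof uses concavity of each term. It also orders directions around the mean, which is specific to the plane, so it does not extend as written to three statistics. Finally, (3) is a concave program over a set that may be exponentially large, and a link may relay many rewards in one turn. We do not know whether the same regret is attainable in polynomial time with short messages.

## 6 Broader Impact

This is a theoretical study of coordination in shared systems. A small team regret does not guarantee a good reward for every participant, so applications may need explicit fairness constraints.

# Appendix

We extend each reward function to $\mathbb R^2$ by $y\mapsto\max_{z\in s_m(\mathcal A)}\{f_{m,t}(z)-\|y-z\|_\infty\}$. The extension is concave and 1-Lipschitz, and it agrees with the original function on its domain.

## 7 An Estimator for Every Planar Distribution

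Let $p$ be a distribution with finite support $\mathcal Q\subset[0,1]^2$ and mean $\bar z$. Let $\Omega=\circ$ with probability $1/2$, and otherwise draw $\Omega$ from $p$. Set $V=\bar z$ in the first case and $V=\bar z+(\Omega-\bar z)/4$ in the second.

**Lemma 1.** *Let $\delta=2^{-k}$ with $k\ge1$. There are functions $c:\mathcal Q\to[0,1]$ and $\varphi:\mathcal Q\times(\mathcal Q\cup\{\circ\})\to\mathbb R$, depending only on $p$ and $\delta$, with the following properties. Write $Kf(z)=\mathbb E[\varphi(z,\Omega)f(V)]$. For every concave 1-Lipschitz $f:\mathbb R^2\to\mathbb R$ and all $z,\omega$:*

*(a) $Kf(z)+c(z)\ge f(z)-3\delta$.*

*(b) $\langle p,c\rangle\le C\delta k^2$ and $\langle p,Kf\rangle\le\mathbb Ef(V)+C\delta k^2$.*

*(c) $|\varphi(z,\omega)|\le18/\delta$, $\ \mathbb E|\varphi(z,\Omega)|\le20$ and $\langle p,|\varphi(\cdot,\omega)|\rangle\le40$.*

*(d) $\mathbb E\langle p,\varphi(\cdot,\Omega)^2\rangle\le Ck^3$.*

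*Proof.* Translate so that $\bar z=0$. To be able to split atoms, choose a step function $z(w)$ on $[0,1]$ whose law under Lebesgue measure $|\cdot|$ is $p$. We construct $c(w)$ and $\varphi(w,\omega)$ with $[0,1]$ in place of $\mathcal Q$. Averaging over the level sets of $z(\cdot)$ in each argument then gives the lemma. This averaging preserves (a) and (b) by linearity, and (c) and (d) by Jensen's inequality.

**Step 1: The partition.** Let $h(w)=\|z(w)\|_\infty\le1$. Call $w$ *central* if $h(w)\le\delta$. For any other $w$, write

$$
z(w)=h(w)\big(e+\sigma(w)e^\perp\big),\qquad\sigma(w)\in[-1,1].
$$

Here $e$ is one of the four signed coordinate vectors and $e^\perp$ is its rotation by a right angle. Ties between choices of $e$ are broken arbitrarily. We partition the noncentral points in four stages.

*Sectors.* Group the points by $e$ and by the interval $(2^{-i},2^{1-i}]$ that contains $h$. There are at most $4k$ sectors.

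*Halves.* Split each sector at a median $\sigma_0$ of $\sigma$ into two halves of equal measure, with $\sigma\le\sigma_0$ on one and $\sigma\ge\sigma_0$ on the other. Let $\rho=|\sigma-\sigma_0|\le2$.

*Bands.* Split each half into the inner band $\{\rho\le\delta\}$ and the bands

$$
\{\delta(17/16)^{i-1}<\rho\le\delta(17/16)^i\},\qquad i\ge1.
$$

There are at most $Ck^2$ nonempty bands in total. Call a band *light* if its measure is less than $4\delta$.

*Cells.* If a band has measure $\theta\ge4\delta$, choose $J\in\{2,\dots,k\}$ with $\delta\le\theta2^{-J}<2\delta$. Order the band by decreasing $\rho$. Cut its first half into $J$ consecutive cells of measures

$$
\theta2^{-J},\quad\text{followed by}\quad\theta2^{-J},\ \theta2^{-J+1},\ \dots,\ \theta/4.
$$

Cut its second half into cells of the same measures in reverse order. There are at most $Ck^3$ cells in total. Each has measure at least $\delta$, and consecutive cells differ in measure by a factor of at most 2.

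Call $w$ *exceptional* if it lies in a light band or in the last cell of a band. The exceptional points have total measure at most $C\delta k^2$. All other noncentral points are *regular*.

**Step 2: The extrapolation inequality.** Let $w$ be a regular point in a cell $I$ of a half $H$. Let $I^+$ be the next cell of the band and $H'$ the other half of the sector. Take any $w'\in I^+$ and $w''\in H'$, and mark their coordinates with the corresponding primes.

Outside the inner band, set $\lambda=(\rho-\rho')/(\rho+\rho'')$. Since $\frac{16}{17}\rho\le\rho'\le\rho$, we have $0\le\lambda\le1/17$. Since $\sigma''$ lies on the opposite side of $\sigma_0$, we also have $\sigma'=(1-\lambda)\sigma+\lambda\sigma''$. In the inner band, set $\lambda=0$. The same identity then holds up to an error of $\delta$. In both cases,

$$
\|z'-az-bz''\|_\infty\le\delta,\qquad a=(1-\lambda)\frac{h'}h,\qquad b=\lambda\frac{h'}{h''}.
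$$

The values $h,h',h''$ are within a factor of 2 of each other. Hence $8/17\le a\le2$, $\ 0\le b\le2/17$ and $b/a\le1/8$. In particular $a/4+b<1$, so $(az+bz'')/4$ is a convex combination of $z$, $z''/4$ and $0$. By concavity and Lipschitz continuity,

$$
f(z'/4)+\frac\delta4\ge\frac a4f(z)+bf(z''/4)+\Big(1-\frac a4-b\Big)f(0).
$$

With $\alpha=4/a\in[2,9]$ and $\gamma=4b/a\in[0,1/2]$, this gives

$$
f(z)-3\delta\le\alpha f(z'/4)-\gamma f(z''/4)+(1-\alpha+\gamma)f(0).\tag{5}
$$

**Step 3: The weights and property (a).** For regular $w$, let $w'$ and $w''$ be independent and uniform on $I^+$ and $H'$. Set $c(w)=0$ and

$$
\varphi(w,w')=\frac{2\,\mathbb E_{w''}\alpha}{|I^+|},\qquad
\varphi(w,w'')=-\frac{2\,\mathbb E_{w'}\gamma}{|H'|},\qquad
\varphi(w,\circ)=2\,\mathbb E(1-\alpha+\gamma),
$$

for $w'\in I^+$ and $w''\in H'$. Let $\varphi(w,\cdot)$ vanish elsewhere. Then $Kf(w)$ is the average of the right side of (5), which proves (a).

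For central or exceptional $w$, set $\varphi(w,\circ)=2$ and all other weights to zero, so $Kf(w)=f(0)$. Set $c(w)=0$ if $w$ is central and $c(w)=1$ if it is exceptional. Here (a) follows from Lipschitz continuity.

**Step 4: Properties (c) and (d).** For regular $w$, we have $|H'|=|H|\ge|I^+|\ge\delta$. Therefore

$$
|\varphi(w,\omega)|\le\frac{18}{|I^+|}\le\frac{18}\delta,\qquad\mathbb E|\varphi(w,\Omega)|\le9+\frac12+8\le20.
$$

It follows that $\mathbb E\varphi(w,\Omega)^2\le360/|I^+|$, whose integral over $w\in I$ is at most 720. The nonregular points satisfy the first two bounds of (c) trivially, and together contribute at most 2 to (d). Summing over cells proves (d).

A fixed $\omega\in[0,1]$ receives positive weight only from the preceding cell, and the integral of this weight over $w$ is at most 36. It receives negative weight only from the opposite half, with integral at most 1 in absolute value. Also $|\varphi(w,\circ)|\le16$. This completes (c).

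**Step 5: Property (b).** The quantity $\langle p,c\rangle$ is the measure of the exceptional set, so it is at most $C\delta k^2$.

Let $\ell\ge f$ be a 1-Lipschitz affine function with $\ell(0)=f(0)$, and let $g=f-\ell$. Then $-2\|y\|_\infty\le g(y)\le0$. Apply (a) to $-\ell$ and use that both $p$ and $V$ have mean zero:

$$
\langle p,K\ell\rangle\le\ell(0)+C\delta k^2=\mathbb E\ell(V)+C\delta k^2.\tag{6}
$$

Let $n(\omega)=\int_0^1\varphi(w,\omega)\,dw$. Since $g(0)=0$,

$$
\langle p,Kg\rangle-\mathbb Eg(V)=\frac12\int_0^1\big(n(\omega)-1\big)\,g\big(z(\omega)/4\big)\,d\omega.\tag{7}
$$

We bound the integrand in three cases.

- If $\omega$ lies in a cell $I^+$ that has a predecessor $I$, then $n(\omega)\ge4|I|/|I^+|-1\ge1$. The integrand is nonpositive.
- If $\omega$ lies in a first cell or a light band, then $n(\omega)\ge-1$ and the integrand is at most 1. These points have measure at most $C\delta k^2$.
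- If $\omega$ is central, then $n(\omega)=0$ and the integrand is at most $\delta/2$.

Thus (7) is at most $C\delta k^2$. Adding (6) proves (b). ∎

## 8 The Estimates and the Update

Let $\mathbb E_t$ denote expectation given the history before turn $t$. Let $K_m$ be the operator of Lemma 1 for the marginal $p_m$ used in that turn.

**Lemma 2.** *For all $m$, $t$, $z\in\mathcal Q_m$ and $\boldsymbol x\in\mathcal A$,*

$$
\big|\mathbb E_t\hat U_{m,t}(z)-c_m(z)-K_mf_{m,t}(z)\big|\le20\delta,\tag{8}
$$

$$
\mathbb E_t\hat U_{m,t}(q_m(\boldsymbol x))\ge f_{m,t}(s_m(\boldsymbol x))-24\delta,\tag{9}
$$

$$
\mathbb E_t\langle p_m,\hat U_{m,t}\rangle\le\mathbb E_tf_{m,t}(s_m(\boldsymbol X(t)))+C\delta k^2,\qquad
\mathbb E_t\langle p_m,\hat U_{m,t}^2\rangle\le Ck^3.\tag{10}
$$

*Proof.* Let $V_m$ be the point associated with $\Omega_m(t)$ in Section 7. Since $s_m$ is affine, (2) expresses $s_m(\boldsymbol X(t))$ as a convex combination of the points $s_m(\boldsymbol y)$ with $\boldsymbol y\in\mathcal X$. The same combination of the points $q_m(\boldsymbol y)$ equals $V_m$. Hence

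$$
\|s_m(\boldsymbol X(t))-V_m\|_\infty\le\delta.\tag{11}
$$

Given the draws of turn $t$, the mean of $U_m(t)$ is therefore within $\delta$ of $f_{m,t}(V_m)$. Together with $\mathbb E|\varphi_m(z,\Omega_m)|\le20$, this proves (8).

Inequality (9) follows from (8), Lemma 1(a) and $\|q_m(\boldsymbol x)-s_m(\boldsymbol x)\|_\infty\le\delta$. The first part of (10) follows from (8), Lemma 1(b) and (11). The second follows from $\hat U_{m,t}^2\le2+2\varphi_m^2$ and Lemma 1(d). ∎

The next lemma is a standard property of entropic regularization. We state it with a free shift $L_m$, which is needed for batches.

**Lemma 3.** *The marginals $p_m$ of a maximizer for $\Phi(S)$ have full support. If $p'_m$ are the marginals of a maximizer for $\Phi(S+\Delta)$, then for any functions $L_m:\mathcal Q_m\to\mathbb R$,*

$$
\Phi(S+\Delta)-\Phi(S)\le\sum_m\Big[\langle p'_m,L_m\rangle+\frac1\eta\log\big\langle p_m,e^{\eta(\Delta_m-L_m)}\big\rangle\Big].\tag{12}
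$$

*Moreover, $\Phi(0)\le2Mk/\eta$ and $\Phi(S)\ge\sum_mS_m(q_m(\boldsymbol x))$ for every $\boldsymbol x\in\mathcal A$.*

*Proof.* Suppose $p_m(z)=0$ for some $m$ and $z$. Mix the maximizer with the uniform distribution on $\mathcal X$, using weight $\epsilon$. The zero entries then gain entropy of order $\epsilon\log(1/\epsilon)$, while everything else changes by $O(\epsilon)$. For small $\epsilon$ this contradicts optimality.

Let $F$ be the objective in (3) for the table $S$, viewed as a function of the marginals. Direct expansion gives

$$
F(p')=F(p)+\langle\nabla F(p),p'-p\rangle-\frac1\eta\sum_m\mathrm{KL}(p'_m\|p_m).
$$

The attainable marginals form a convex set, so the gradient term is nonpositive. Thus

$$
\Phi(S+\Delta)-\Phi(S)\le\sum_m\Big[\langle p'_m,\Delta_m\rangle-\frac1\eta\mathrm{KL}(p'_m\|p_m)\Big].
$$

By Jensen's inequality, $\langle p'_m,g\rangle-\mathrm{KL}(p'_m\|p_m)\le\log\langle p_m,e^g\rangle$. Taking $g=\eta(\Delta_m-L_m)$ proves (12).

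The bound on $\Phi(0)$ follows from $|\mathcal Q_m|\le4^k$. For the last claim, use the point mass at the profile of $\mathcal X$ that has the same values $q_m$ as $\boldsymbol x$. ∎

## 9 The Cost of Batching

**Lemma 4.** *Suppose the game is static, there is one cluster, and all required rewards arrive in time for Step 3. Then for every $B\ge1$,*

$$
R(T)\le CM\big(\sqrt T\log^2T+B\log T\big).
$$

*Proof.* Let $W(\boldsymbol x)=\sum_mf_m(s_m(\boldsymbol x))$, with maximizer $\boldsymbol x^*\in\mathcal A$ and maximum $W^*$. Some supergradient of $W$ at $\boldsymbol x^*$ has a nonpositive inner product with $\boldsymbol x-\boldsymbol x^*$ for all $\boldsymbol x\in\mathcal A$. By the sum and chain rules, it is composed of supergradients of the functions $f_m$ [18, Theorems 23.8, 23.9 and 27.4]. Hence there are 1-Lipschitz affine functions $\ell_m\ge f_m$, equal to $f_m$ at $s_m(\boldsymbol x^*)$, such that

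$$
\sum_m\ell_m(s_m(\boldsymbol x))\le W^*\qquad\text{for all }\boldsymbol x\in\mathcal A.\tag{13}
$$

On $[0,1]^2$ we have $|\ell_m|\le2$. Let $g_m=\ell_m-f_m\ge0$.

**One batch.** Condition on the history before a complete batch, and let $\boldsymbol X$ have the law (2) of that batch. Define

$$
\bar g_m=\mathbb Eg_m(s_m(\boldsymbol X)),\qquad\Gamma=W^*-\mathbb EW(\boldsymbol X).
$$

By (13), $\sum_m\bar g_m\le\Gamma$.

Fix $m$, and let $Z_t(z)=\hat U_{m,t}(z)-\ell_m(z)$. Because the game is static, $\nu(z)=\mathbb E_tZ_t(z)$ is the same in all turns of the batch. Lemma 1(c) gives

$$
|Z_t(z)|\le\frac{21}\delta,\qquad|\nu(z)|\le23,\qquad
\mathbb E_tZ_t(z)^2\le v(z):=18+2\,\mathbb E\varphi_m(z,\Omega_m)^2\le\frac{738}\delta.
$$

We use $e^y\le1+y+y^2$ for $|y|\le1$. Since $\eta\le\delta/21$, it gives $\mathbb E_te^{\eta Z_t}\le e^{\eta\nu+\eta^2v}$. Since $\eta B\le1/4000$, both $\eta B|\nu|$ and $\eta^2Bv$ are at most $1/100$. Iterating over the batch,

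$$
\mathbb E\,e^{\eta\sum_tZ_t}\le e^{\eta B\nu+\eta^2Bv}\le1+\eta B\nu+2(\eta B\nu)^2+2\eta^2Bv.
$$

Using $\log y\le y-1$, we obtain

$$
\mathbb E\,\frac1\eta\log\big\langle p_m,e^{\eta\sum_tZ_t}\big\rangle
\le B\Big[\langle p_m,\nu\rangle+2\eta B\langle p_m,\nu^2\rangle+2\eta\langle p_m,v\rangle\Big].\tag{14}
$$

By (10), the first term in brackets is at most $\mathbb Ef_m(s_m(\boldsymbol X))-\langle p_m,\ell_m\rangle+C\delta k^2$. By Lemma 1(d), the third is at most $C\eta k^3\le C\delta k^2$.

For the second term, apply Lemma 1(a) to $\pm\ell_m$ to get $|K_m\ell_m-\ell_m|\le c_m+3\delta$. Then (8) gives

$$
|\nu(z)|\le\mathbb E\big[|\varphi_m(z,\Omega_m)|\,g_m(V_m)\big]+2c_m(z)+23\delta.
$$

Average over $z\sim p_m$. The last bound of Lemma 1(c), Lemma 1(b) and (11) yield $\langle p_m,|\nu|\rangle\le40\bar g_m+C\delta k^2$. Consequently,

$$
2\eta B\langle p_m,\nu^2\rangle\le\frac{46}{4000}\langle p_m,|\nu|\rangle\le\frac{\bar g_m}2+C\delta k^2.
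$$

Write $\Lambda=\sum_m\langle p_m,\ell_m\rangle$. The sum of (14) over $m$ is therefore at most

$$
B\big(W^*-\Gamma/2-\Lambda+CM\delta k^2\big).\tag{15}
$$

**All batches.** Consider one of the two tables and number its complete batches $1,\dots,J$. Let $\Phi_j$, $\Lambda_j$ and $\Gamma_j$ be the values at the start of its $j$th batch. The index $J+1$ refers to the table after all these batches have been added. By (12) with $L_m=B\ell_m$ and by (15),

$$
\mathbb E[\Phi_{j+1}-\Phi_j]\le B\,\mathbb E\Big[\Lambda_{j+1}-\Lambda_j+W^*-\frac{\Gamma_j}2\Big]+CBM\delta k^2.
$$

Sum over $j$. Each $\ell_m$ varies by at most 1 on $[0,1]^2$, so $\Lambda_{J+1}-\Lambda_1\le M$. Lemma 3 and (9) give $\Phi_1\le2Mk/\eta$ and $\mathbb E\Phi_{J+1}\ge JB(W^*-24M\delta)$. Hence

$$
B\sum_{j=1}^J\mathbb E\Gamma_j\le CM\Big(\frac k\eta+B+T\delta k^2\Big)\le CM\big(k^2\sqrt T+Bk\big).
$$

The left side is the regret in these batches. We add the bounds for the two tables, and at most $BM$ for a final incomplete batch. ∎

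## 10 Proof of Theorem 1

The clusters come from the ball-growing argument of Awerbuch [19], applied to the scopes.

**Lemma 5.** *For every $\beta\in(0,1]$, the players can be partitioned into clusters such that:*

- *Any two players in one cluster are at distance at most $D=2r(1+\beta^{-1}\log_2M)$ in $\bar G$.*
- *All but at most $\beta M$ terms have their scope inside a single cluster.*

*Proof.* Call a term *live* if no player in its scope has been assigned. While a live term exists, pick a player in its scope as a center. Let $n_i$ be the number of live terms whose scope lies within distance $ir$ of the center. Then $n_1\ge1$.

Take the first $i\ge1$ with $n_{i+1}\le(1+\beta)n_i$. Since $(1+\beta)^{i-1}\le n_i\le M$ and $\log_2(1+\beta)\ge\beta$, we have $i\le1+\beta^{-1}\log_2M$. Form a cluster from the unassigned players within distance $ir$ of the center.

This cluster contains $n_i$ live scopes. Every live scope that meets it lies within distance $(i+1)r$ of the center, so at most $\beta n_i$ live scopes are split. Summing over clusters bounds the number of split scopes by $\beta M$. When no live term remains, make each unassigned player a cluster of its own. ∎

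**Part (i).** On a complete graph, all rewards arrive in time. We have $\eta|\hat U_{m,t}|\le1$, so (12) with $L_m=0$ bounds the increase of $\Phi$ in one turn by

$$
\sum_m\Big[\langle p_m,\hat U_{m,t}\rangle+\eta\langle p_m,\hat U_{m,t}^2\rangle\Big].
$$

By (10), its expectation is at most the team's expected reward plus $CM(\delta k^2+\eta k^3)$. Fix $\boldsymbol x\in\mathcal A$ and sum over the turns of one table. By Lemma 3 and (9), the expected final value of $\Phi$ is at least the reward of $\boldsymbol x$ in those turns, minus $24M\delta T$. The initial value is at most $2Mk/\eta$. Adding the two tables,

$$
R(T)\le CM\Big(\frac k\eta+T\delta k^2+T\eta k^3\Big)\le CM\sqrt T\log^2T.
$$

This argument never uses the product structure of $\mathcal A$.

**Part (ii).** Use the clusters of Lemma 5 with

$$
\beta=\min\Big\{1,\sqrt{\frac{\tau r\log T\,\log(MNT)}T}\Big\},\qquad B=\tau\big\lceil4D+16\log(NT)\big\rceil.
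$$

If $\beta=1$, the claim follows from $R(T)\le MT$. Assume that $\beta<1$.

Fix a batch, two players of one cluster, and a path of length at most $D$ between them in $\bar G$. Divide the batch into $n=B/\tau$ windows of $\tau$ turns. In each window, a message advances along the path with conditional probability at least $1/2$, until it arrives. Since $n\ge4D$, Hoeffding's inequality bounds the probability that it does not arrive by

$$
\mathbb P\big(\mathrm{Bin}(n,1/2)<n/4\big)\le e^{-n/8}\le(NT)^{-2}.
$$

By a union bound over pairs and batches, all required rewards arrive in time with probability at least $1-1/T$. The complementary event contributes at most $M$ to the regret.

Now condition on a graph sequence for which all required rewards arrive. The graph is independent of the noise and the shared draws, so Lemma 4 applies to each cluster and its own terms. The restriction of a team optimum to a cluster is feasible for that cluster. Hence the regret on the retained terms is at most the sum of the clusters' regrets. Each ignored term costs at most $T$. Therefore

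$$
\frac{R(T)}M\le C\big(\sqrt T\log^2T+B\log T\big)+\beta T+1.
$$

Since $B\le C\tau r\log(MNT)/\beta$, our choice of $\beta$ gives the stated bound. ∎

## 11 Proof of Proposition 1

Let $\mathcal A_n=[0,1]$ and $f_n(x_n)=\frac12+\theta_n\epsilon(x_n-\frac12)$, where $\boldsymbol\theta\in\{-1,1\}^N$ and $\epsilon\le1/4$. In one turn, term $n$ has regret $\epsilon(1-x_n)$ if $\theta_n=1$, and $\epsilon x_n$ otherwise.

Suppose that flipping any one sign changes the law of the observed history by a KL divergence of at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. The expected regrets of term $n$ under the two signs thus sum to at least $\epsilon T/2$. Averaging over $\boldsymbol\theta$, some game has $R(T)/N\ge\epsilon T/4$.

It remains to check the KL condition. We use the chain rule and $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$.

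For (i), let the rewards be conditionally independent Bernoulli variables. Their means lie in $[3/8,5/8]$, and a flip changes one mean by at most $\epsilon$. The divergence is at most $5T\epsilon^2$, so $\epsilon=1/(4\sqrt T)$ works.

For (ii), let $\bar f=\frac1N\sum_nf_n(x_n)$. In each turn, draw $\zeta\in\{1/4,3/4\}$ with mean $\bar f$, and set $U_n=f_n(x_n)-\bar f+\zeta\in[0,1]$. The total reward is $N\zeta$. The probability that $\zeta=3/4$ lies in $[1/4,3/4]$, and a flip changes it by at most $2\epsilon/N$. The divergence is at most $22T\epsilon^2/N^2$, so $\epsilon=\min\{1/4,\,N/(7\sqrt T)\}$ works. ∎
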